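# Sharp Rates for Heterogeneous Price Sensitivity in the Gaussian Instrumental Probit Model with Black-Box First Stages

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Alley et al. (2023) estimate a ticket's price sensitivity $\tau(X)$ in a probit model with an endogenous price, an instrument and Gaussian errors. Their method starts from machine learning fits of the sale probability, the price and the instrument. We ask how the errors $e_r,e_q,e_h$ of these three fits limit the estimation of $\tau$. **Academic/practical relevance:** The existing rate proof for this model needs faster than parametric fits. General orthogonal learning theory leaves a remainder of order $(e_r+e_q+e_h)^2$. **Methodology:** We introduce a weighted least squares loss, and show that variation in $\tau$ reveals the variance of the price and the strength of the instrument. **Results:** Suppose that the parameters are bounded, the instrument is not weak, the endogeneity is bounded away from zero, and $1,\tau(X),\tau(X)^2$ are not nearly collinear. Then the remainder falls to $e_r(e_r+e_q+e_h)$, for parametric and nonparametric $\tau$. For smooth, identified finite parameterizations, the estimator is asymptotically normal at interior points once this remainder is $o(n^{-1/2})$. For negative sensitivities and nonpositive endogeneity, we also determine the black-box minimax rates for constant, tree, Hölder and linear $\tau$. The bounds match up to constants when the errors decay polynomially, and up to a logarithm otherwise. **Managerial implications:** Under these conditions, an accurate model of whether a ticket sells can compensate for crude models of both its price and the instrument.

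*Keywords:* Pricing, Heterogeneous Treatment Effects, Instrumental Variables, Minimax Rates

## 1. Introduction

A resale platform sees the features of each listing, its price, and whether it sold. To recommend a price, it needs the causal effect of price on the sale. Alley et al. (2023) model this effect as a function $\tau(X)$ inside a latent Gaussian index. They first regress the sale, the price and an instrument on the features, and then insert the fits into a likelihood. Their Theorem 1 asserts consistency and a rate of convergence when $\tau$ has finitely many parameters. Three aspects of the problem make the correct rate hard to find.

- *Unequal first stages.* The three regressions may differ greatly in difficulty. Prices can vary irregularly across seats and events while sale probabilities stay regular, because sellers price to the market.

- *A latent scale.* A binary outcome does not reveal the scale of its index. The usual way to recover it uses the residual variance of the price, which a poor price model inflates.

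- *Flexible effects.* In practice $\tau$ is itself fitted by a flexible learner, which a finite parameterization does not cover.

**Contributions:** Let $e_r,e_q,e_h$ bound the errors of the sale, price and instrument regressions, and put $e_+=e_r+e_q+e_h$. Throughout, the model errors are Gaussian, the parameters are bounded, the instrument is not weak, and sale probabilities stay away from 0 and 1.

1. *A stronger convergence theorem (§3).* Let $\delta_n$ be the ordinary regression rate of the class containing $\tau$.

   (a) One version of our estimator has error $\delta_n+(e_r+e_q)e_+$.

   (b) If $\tau$ is sufficiently heterogeneous and the endogeneity is bounded away from zero, a second version has error $\delta_n+e_re_+$. The terms $e_q^2$ and $e_qe_h$ disappear.

   (c) For regular finite parameterizations, either version is asymptotically normal when its remainder is $o(n^{-1/2})$.

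2. *Matching lower bounds (§4).*

   (a) Under a nondegeneracy condition, five explicit functions of the parameters govern what can be learned from black-box fits. Each has its own rate.

   (b) For $\tau<0$ and nonpositive endogeneity, we deduce minimax rates for seven estimation problems. They are exact for polynomially decaying errors and within a logarithm otherwise. They show that 1(a) is optimal for constant effects, that 1(b) is optimal for tree and Hölder classes, and that neither hypothesis of 1(b) can be dropped.

**Managerial insights:** Suppose $e_r=n^{-2/5}$ and $e_q=e_h=n^{-1/8}$. The generic orthogonal learning guarantee is then $n^{-1/4}$, and for a constant sensitivity no estimator does better in the worst case. Now suppose that three known ticket segments have distinct sensitivities and that prices are endogenous. The same fits then support $\sqrt n$ inference.

## 2. Literature review

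### 2.1. Orthogonal estimation of treatment effects

The model extends the instrumental probit of Rivers and Vuong (1988). Orthogonal scores and losses reduce the effect of first-stage errors to second order (Chernozhukov et al. 2018, Nie and Wager 2021, Foster and Syrgkanis 2023). Syrgkanis et al. (2019) give such losses for heterogeneous effects with instruments and an additive outcome equation. Our loss follows the same principle, and contribution 1(a) is a careful application of it. Contribution 1(b) removes second-order terms that orthogonality alone leaves in place. Bonhomme et al. (2024) obtain higher-order orthogonality in likelihood models by projection, which is a different mechanism.

We borrow three older ideas. The covariance formula behind Proposition 1 is the biserial correlation identity (Tate 1955). Estimating the direction of a Gaussian index without its scale goes back to Brillinger (1982). Identification from second moments that vary across subpopulations is familiar from Rigobon (2003).

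### 2.2. Limits of black-box estimation

Balakrishnan et al. (2023) introduced the structure-agnostic framework, in which only error bounds for the first-stage fits are known. Jin and Syrgkanis (2025) prove that first-order debiasing is optimal for a broad family of linear functionals of regressions. The closest lower bound is that of Jin et al. (2025), for the partially linear model with Gaussian treatment noise. Like them, we hide perturbations in Gaussian noise by matching moments. We do this by Gaussian quadrature, as in Wu and Yang (2020). We also use the fact that omitted Gaussian heterogeneity rescales a probit index (Yatchew and Griliches 1985).

Gu (2026) and Hu and Simchi-Levi (2026) find sharp rates for the partially linear model when the estimator also has access to the learners' function classes. None of these minimax results covers the instrumental probit. To our knowledge, the gain from heterogeneity and the rates of Theorem 3 are new.

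#### 2.2.1. Comparison with Alley et al. (2023)

We refer to the working paper version. Its Theorem 1 assumes uniform first-stage errors $o_P(n^{-1/(2+\delta)})$ and concludes that the estimation error is $o_P(n^{-1/2})$. The proof in its Appendix D uses the stronger exponent $1/2+\delta$. Moreover, no estimator has error $o_P(n^{-1/2})$ at every parameter value, even with exact first stages (see our Appendix A). The appropriate benchmark is therefore an $O_P(n^{-1/2})$ rate from three faster than parametric fits.

Our Theorem 1 allows much slower fits, measures them in $L^4$, permits infinite-dimensional $\tau$, and gives a limit distribution. We make joint normality and instrument relevance explicit. For finite parameterizations we use quantitative versions of their continuity and identifiability conditions.

## 3. Estimating heterogeneous effects from binary outcomes

We observe $n$ independent copies of $(X,Z,T,Y)$, where

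$$Y=\mathbf 1\{g(X)+\tau(X)T+\epsilon>0\},\qquad T=m(X)+\beta Z+v,\qquad Z=h(X)+u. \tag{1}$$

The vector $(u,v,\epsilon)$ is centered Gaussian and independent of $X$, with variances $1,\sigma^2,1$. The correlation of $v$ and $\epsilon$ is $\rho$, and $u$ is independent of both. The parameter is $\gamma=(\tau,\beta,\sigma,\rho)$.

Write $r(X)=\mathbb E[Y|X]$, $q(X)=\mathbb E[T|X]$, $W=(Z,T)$ and $\mu=(h,q)$. Define

$$s=\beta^2+\sigma^2,\qquad \kappa=\rho\sigma,\qquad k=\sqrt{1+2\kappa\tau+s\tau^2},\qquad c=(c_1,c_2)=\frac{(\beta\tau,\ s\tau+\kappa)}{k}.$$

Here $k$ and $c=c_\gamma$ are functions of $x$. Put $V=W-\mu(X)$, $U=\{\tau(\beta u+v)+\epsilon\}/k$ and $a=(g+\tau q)/k$. Then $Y=\mathbf 1\{a(X)+U>0\}$ and $r=\Phi(a)$. Given $X=x$,

$$(Z,T,a+U)\sim N\big((h,q,a),\Sigma_\gamma\big),\qquad \Sigma_\gamma=\begin{pmatrix}1&\beta&c_1\\ \beta&s&c_2\\ c_1&c_2&1\end{pmatrix}. \tag{2}$$

For fixed $\gamma$, any functions $(h,q,a)$ arise from (1), by taking $m=q-\beta h$ and $g=ka-\tau q$.

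The fits $\hat r$ and $\hat\mu=(\hat h,\hat q)$ come from an independent sample. We condition on that sample and treat them as fixed. The norm $\|\cdot\|$ is that of $L^2(P_X)$.

### 3.1. Method

Direct substitution gives

$$c_2-\frac s\beta c_1=\frac\kappa k,\qquad 1-\frac{2c_1c_2}{\beta}+\frac{sc_1^2}{\beta^2}=\frac1{k^2},\qquad \tau=\frac{kc_1}{\beta}. \tag{3}$$

So $(c,\beta,s)$ determines $\gamma$. One could estimate $\beta$ and $s$ by averaging

$$S_1=(Z-\hat h)(T-\hat q),\qquad S_2=(T-\hat q)^2,$$

but these averages have biases as large as $e_qe_h$ and $e_q^2$. There is another route. Eliminating $k$ from (3) yields

$$\Big(c_2-\frac s\beta c_1\Big)^2=\kappa^2\Big(1-\frac{2c_1c_2}{\beta}+\frac{sc_1^2}{\beta^2}\Big). \tag{4}$$

When $\kappa\ne0$, all the points $c(x)$ lie on one centered ellipse. Three distinct values of $\tau$ determine this ellipse, and the ellipse determines $\beta$ and $s$. It then suffices to estimate $c$.

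To do so, let $I(r)=\phi(\Phi^{-1}(r))$, where $\phi=\Phi'$, and set

$$N=(Y-\hat r)(W-\hat\mu),\qquad D=I(\hat r)-\Phi^{-1}(\hat r)(Y-\hat r).$$

**PROPOSITION 1.** *Suppose $r,\hat r\in[1/M,1-1/M]$. There is a constant $C$, depending only on $M$, such that $1/C\le D\le C$ and*

$$\mathbb E[N|X]=I(r)c+(r-\hat r)(\mu-\hat\mu),\qquad 0\le \mathbb E[D|X]-I(r)\le C(r-\hat r)^2 .$$

The proof is in Appendix A. Every error term contains the factor $r-\hat r$. This suggests the two losses

$$\ell^{\rm free}_\gamma=D\,\big|c_\gamma(X)-N/D\big|^2,\qquad \ell^{\rm anch}_\gamma=\ell^{\rm free}_\gamma+(\beta-S_1)^2+(s-S_2)^2 .$$

**Algorithm 1** (Two-stage covariance fitting)

1. Fit $\hat r,\hat q,\hat h$ on an independent sample.
2. Compute $N,D,S_1,S_2$ for the $n$ observations.
3. Minimize the average free or anchored loss over $\tau$ in a class $\mathcal T_n$ and over $(\beta,\sigma,\rho)$ in the range given by Assumption 1 below. Call the result $\hat\gamma$.

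If a minimum is not attained, we take a point within $1/n$ of the infimum. The algorithm does not use the values of $e_r,e_q,e_h$.

### 3.2. Rate of convergence and limit distribution

Fix a constant $M\ge4$.

**Assumption 1 (Boundedness).** *All parameters considered satisfy $|\tau|\le M$, $1/M\le|\beta|\le M$, $1/M\le\sigma\le M$ and $|\rho|\le1-1/M$.*

**Assumption 2 (First stage).** *We have $r,\hat r\in[1/M,1-1/M]$ and $|\hat q-q|,|\hat h-h|\le M$. The $L^4(P_X)$ norms of $\hat r-r$, $\hat q-q$ and $\hat h-h$ are at most $e_r,e_q,e_h\in[0,1]$, respectively.*

Call $\tau$ *heterogeneous* if the second moment matrix of $(1,\tau(X),\tau(X)^2)$ has smallest eigenvalue at least $1/M$. For a fixed bounded $\tau$, this holds for large $M$ unless $\tau(X)$ is concentrated on at most two points.

We measure the size of a class by its localized Gaussian complexity. A class $\mathcal F$ has *complexity* $\delta_n\ge n^{-1/2}$ if it has a subset $\mathcal F_n$, possibly all of $\mathcal F$, with two properties. First, every $f\in\mathcal F$ is within distance $\delta_n$ of a member of $\mathcal F_n$. Second, for every $f\in\mathcal F$ and $\delta\ge\delta_n$,

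$$\mathbb E\sup_{f'\in\mathcal F_n,\ \|f'-f\|\le\delta}\Big|\frac1n\sum_{i=1}^nG_i(f'-f)(X_i)\Big|\le\delta\delta_n, \tag{5}$$

where the $G_i$ are independent standard normal variables. We assume that all suprema are measurable.

Constants $C$ and the symbol $\lesssim$ depend only on $M$ and on fixed features of the class under discussion, such as its dimension. They never depend on $n$ or on $e_r,e_q,e_h$. From now on, $A=O_P(b)$ has the uniform meaning $P(A>Lb)\le C/L$ for all $L>0$. Put

$$\operatorname{dist}(\gamma,\gamma')=\|\tau-\tau'\|+|\beta-\beta'|+|\sigma-\sigma'|+|\rho-\rho'|.$$

The following lemma makes the ellipse argument quantitative.

**LEMMA 1.** *Let $\gamma,\gamma'$ satisfy Assumption 1.*

*a. $\operatorname{dist}(\gamma,\gamma')\lesssim\|c-c'\|+|\beta-\beta'|+|s-s'|$.*

*b. If $\tau$ is heterogeneous, then $|s/\beta-s'/\beta'|+\rho^2|\beta-\beta'|\lesssim\|c-c'\|$. If also $|\rho|\ge1/M$, then $\operatorname{dist}(\gamma,\gamma')\lesssim\|c-c'\|$.*

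The proof is in Appendix B. The next assumption is used only in part c of the theorem.

**Assumption 3 (Finite parameterization).** *$\mathcal T_n=\mathcal T=\{t(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and convex. The $\theta$-derivatives of $t$ up to order three are bounded by $M$, and $\|t(\theta,\cdot)-t(\theta',\cdot)\|\ge|\theta-\theta'|/M$.*

**THEOREM 1.** *Consider model (1) under Assumptions 1 and 2. Let $\tau$ belong to a class $\mathcal T$ of complexity $\delta_n$, with associated subset $\mathcal T_n$.*

*a. With the anchored loss, $\operatorname{dist}(\hat\gamma,\gamma)=O_P(\delta_n+\eta)$, where $\eta=(e_r+e_q)e_+$.*

*b. Suppose that $\tau$ is heterogeneous and $|\rho|\ge1/M$. With the free loss,*

$$\operatorname{dist}(\hat\gamma,\gamma)=O_P(\delta_n+\eta),\qquad\text{where }\ \eta=e_r(e_r+e_q+e_h).$$

*c. In either case, suppose that Assumption 3 holds. Then one may take $\delta_n=Cn^{-1/2}$, and the same bound holds for $|\hat\theta-\theta|$ and $\sup_x|\hat\tau(x)-\tau(x)|$.*

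*Suppose further that the law of the data is fixed, $\vartheta=(\theta,\beta,\sigma,\rho)$ is an interior point, $\sqrt n\,\eta\to0$, and $\|\hat\mu-\bar\mu\|\to0$ for some function $\bar\mu$. Then*

$$\sqrt n(\hat\vartheta-\vartheta)\Rightarrow N(0,H^{-1}\Omega H^{-1}).$$

*Here $H=\mathbb E\nabla^2\ell$ is positive definite and $\Omega=\operatorname{Var}\nabla\ell$. Both are evaluated at $\vartheta$, with $(r,\bar\mu)$ in place of $(\hat r,\hat\mu)$.*

The proof is in Appendix C. In case b the limit $\bar\mu$ need not equal $\mu$. If $e_r=o(n^{-1/2})$, both the price model and the instrument model may be inconsistent.

## 4. Optimal rates with black-box first stages

### 4.1. Assumptions

Fix $P_X$, the fits, their error bounds, and a parameter set $\Gamma$ satisfying Assumption 1. Let $\mathcal P(\gamma)$ contain all laws of the form (1) that have parameter $\gamma$ and satisfy Assumption 2. The *minimax error* $\mathcal R_n$ of a target is the infimum of the radii within which some estimator falls with probability at least $3/4$, under every law in $\bigcup_{\gamma\in\Gamma}\mathcal P(\gamma)$.

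**Assumption 4 (Nondegeneracy).** *$P_X$ has no atoms, and $\hat r\in[2/M,1-2/M]$. On $\Gamma$, the functions $|c_1|$ and $|c_2|$ are bounded below by a fixed positive constant.*

Let $K$ be the smallest positive integer with $(e_{\max}/2)^K\le n^{-1/2}$, where $e_{\max}=\max(e_r,e_q,e_h)$. We always have $K\le1+\log_2n$. If $e_{\max}\le n^{-\alpha_0}$ for a fixed $\alpha_0>0$, then $K$ is bounded.

### 4.2. Five estimable quantities

Attach the following five quantities and tolerances to each $\gamma$.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f_j(\gamma)$ | $c_1$ | $c_2$ | $c/\lvert c\rvert$ | $\beta$ | $s$ |
| $\eta_j$ | $e_r(e_r+e_h)$ | $e_r(e_r+e_q)$ | $e_r(e_q+e_h)$ | $e_qe_h$ | $e_q^2$ |

**THEOREM 2.** *Let Assumptions 1, 2 and 4 hold.*

*a. Suppose that the classes $\{f_j(\gamma):\gamma\in\Gamma\}$, $j=1,2,3$, have complexity $\delta_n$. There is an estimator $\tilde\gamma\in\Gamma$ with*

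$$\|f_j(\tilde\gamma)-f_j(\gamma)\|=O_P(\delta_n+\eta_j),\qquad j=1,\dots,5.$$

*b. There is a constant $\omega>0$ with the following property. Suppose that $\gamma,\gamma'\in\Gamma$ satisfy*

$$\sup_x|f_j(\gamma')-f_j(\gamma)|\le\omega\,(n^{-1/2}+\eta_j/K),\qquad j=1,\dots,5. \tag{6}$$

*Then every test of $\mathcal P(\gamma)$ against $\mathcal P(\gamma')$ errs with probability at least $3/8$ under some law. This remains true if the first-stage error bounds are imposed in the supremum norm.*

The proof is in Appendix D. By part b, the minimax error of any target is at least half the distance between its values at any pair satisfying (6). Unlike Algorithm 1, the estimator $\tilde\gamma$ uses the error bounds. It also uses $\|\cdot\|$ or any known equivalent norm.

### 4.3. Explicit rates

Let $X$ have a density on $[0,1]^d$ that is bounded above and away from zero. In addition to Assumption 1, impose

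$$\tau\le-1/M,\qquad\beta>0,\qquad\rho\le0 .$$

These are the signs that Alley et al. (2023) report for ticket resale. They imply the condition on $c$ in Assumption 4. We consider three kinds of classes.

- *Constant:* $\tau$ does not depend on $x$. Put $\delta_n=n^{-1/2}$.
- *Flexible:* $\tau$ is heterogeneous and belongs to a tree class or to a Hölder class. A tree class contains the functions that are constant on each cell of a fixed finite partition, with at least three cells of positive probability. For it, put $\delta_n=n^{-1/2}$. A Hölder class is the ball of smoothness $\alpha>0$ and radius $M$. For it, put $\delta_n=n^{-\alpha/(2\alpha+d)}$.
- *Linear:* $\tau(x)=\theta_0+\theta_1^\top x$ with $|\theta_1|\ge1/M$. Put $\delta_n=n^{-1/2}$.

**THEOREM 3.** *Let $M$ be sufficiently large, depending on $P_X$ and the class, and let $\hat r\in[2/M,1-2/M]$. In each row below, with errors in functions measured in $L^2(P_X)$,*

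$$\delta_n+B/K\ \lesssim\ \mathcal R_n\ \lesssim\ \delta_n+B .$$

| Row | Class | Endogeneity | Target | $B$ |
|---|---|---|---|---|
| 1 | constant | $\rho\le-1/M$ | $\tau$ | $(e_r+e_q)e_+$ |
| 2 | flexible | $\rho\le0$ | $\tau$ | $e_re_++e_q\min(e_q,e_h)$ |
| 3 | flexible | $\rho\le-1/M$ | $\tau$ | $e_re_+$ |
| 4 | flexible | $\rho\le-1/M$ | $\tau/\rho$ | $e_r(e_q+e_h)$ |
| 5 | linear | $\rho\le-1/M$ | $\tau$ | $e_r(e_r+e_h)+e_q\min(e_r,e_h)$ |
| 6 | linear | $\rho\le-1/M$ | $\rho$ | $e_r(e_r+e_h)$ |
| 7 | linear, $d\ge2$ | $\rho\le-1/M$ | $\theta_1/\lvert\theta_1\rvert$ | $e_r\operatorname{median}(e_r,e_q,e_h)$ |

The proof is in Appendix E. Rows 1 and 3 show that the two rates of Theorem 1 are sharp. For example, in row 3 with a tree class and polynomially decaying errors, a uniform $\sqrt n$ rate is possible if and only if $e_re_+=O(n^{-1/2})$.

Rows 1 and 2 give the cost of removing heterogeneity and endogeneity, respectively. Row 4 shows that $\tau/\rho$, which compares the sensitivities of different tickets, has a doubly robust rate. In row 6 the quality of the price model is irrelevant.

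## 5. Conclusions and Discussions

In the Gaussian instrumental probit, heterogeneity and endogeneity together remove every first-stage error term that does not involve the sale probability. For tree and Hölder classes, the remaining terms cannot be removed.

The results have limits. The ellipse (4) depends on Gaussian errors with constant $\beta,\sigma,\rho$, and the constants deteriorate as heterogeneity or endogeneity weakens. We do not claim semiparametric efficiency, and we do not analyze the cost of minimizing the losses. The lower bounds concern black-box fits, so known smoothness of $r,q,h$ may allow faster rates. We have not tested the method on market data.

## Appendix A: Proof of Proposition 1 and preliminary facts

By (2), $\mathbb E[V|U,X]=cU$. Hence

$$\mathbb E[YV|X]=c\,\mathbb E[U\mathbf 1\{U>-a\}|X]=c\,\phi(a)=c\,I(r).$$

Expanding $N=(Y-\hat r)(V+\mu-\hat\mu)$ gives the first identity.

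We have $I'=-\Phi^{-1}$ and $I''=-1/I$. So $I$ is strictly concave, $I(0)=I(1)=0$, and $D$ is the tangent to $I$ at $\hat r$ evaluated at $Y$. Thus $D>0$, and compactness gives uniform bounds. Finally, $\mathbb E[D|X]$ is the same tangent evaluated at $r$. Concavity and Taylor's theorem give the last claim. ∎

**Uniform bounds.** Under Assumption 1, $1-\rho^2\le k^2\le C$. Therefore $c(x)$ is a Lipschitz function of $(\tau(x),\beta,\sigma,\rho)$. Also $\det\Sigma_\gamma=\sigma^2(1-\rho^2)/k^2$, so the eigenvalues of $\Sigma_\gamma$ lie in $[1/C,C]$.

For covariance matrices $\Psi,\Psi'$ with eigenvalues in such a range, the Gaussian divergence formula gives

$$\mathrm{KL}\big(N(w,\Psi),N(w,\Psi')\big)\lesssim|\Psi-\Psi'|^2. \tag{7}$$

By data processing, two $n$-sample laws that share $(r,q,h,\beta,\sigma,\rho)$ have divergence at most $Cn\|\tau-\tau'\|^2$.

**An $o_P(n^{-1/2})$ rate is impossible.** Let $\tau$ be a constant in an interval, with $(r,q,h,\beta,\sigma,\rho)$ known. For any estimator, put $p_n(\tau)=P_\tau(\sqrt n|\hat\tau-\tau|>\omega)$. For a small fixed $\omega$, (7) and Pinsker's inequality give

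$$p_n(\tau)+p_n(\tau+3\omega/\sqrt n)\ge1/2.$$

So $\int p_n$ stays away from zero. By dominated convergence, $p_n(\tau)$ cannot tend to zero for every $\tau$.

## Appendix B: Proof of Lemma 1

**Part a.** The identities (3) express $k$, and then $\tau$ and $\kappa$, in terms of $(c(x),\beta,s)$. Also $\sigma=\sqrt{s-\beta^2}$ and $\rho=\kappa/\sigma$. All quantities are bounded, and all denominators and arguments of square roots are bounded away from zero. These expressions are therefore Lipschitz. Taking $L^2$ norms proves part a.

**Part b.** Put $\Delta=\|c-c'\|$, which is bounded by a constant. For $y\in\mathbb R^2$ define

$$F(y)=\Big(y_2-\frac{s'}{\beta'}y_1\Big)^2-\kappa'^2\Big(1-\frac{2y_1y_2}{\beta'}+\frac{s'y_1^2}{\beta'^2}\Big).$$

By (3), $F(c')=0$, and the first bracket equals $\kappa'/k'$ at $y=c'$. Thus $|F(c)|\lesssim|\kappa'||c-c'|+|c-c'|^2$, and so

$$\mathbb E|F(c(X))|\lesssim\Delta(|\kappa'|+\Delta).$$

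Set $\nu=\beta/\beta'$ and $\chi=s-\nu s'$. Substituting the definition of $c$ gives $k^2F(c)=p_0+p_1\tau+p_2\tau^2$, where

$$p_0=\kappa^2-\kappa'^2,\qquad p_1=2\kappa\{\chi-\kappa'^2(1-\nu)\},\qquad p_2=\chi^2-\kappa'^2\{s(1-\nu)-\nu\chi\}.$$

By heterogeneity, this polynomial in $\tau(X)$ has second moment at least $|p|^2/M$. It is also bounded by $C|p|$. Its first absolute moment is therefore at least $|p|/C$. Hence, for a constant $C_0$,

$$|p_0|,\ |p_1|,\ |p_2|\le C_0\Delta(|\kappa'|+\Delta).$$

We claim that

$$|\chi|+\kappa'^2|1-\nu|\lesssim\Delta. \tag{8}$$

Let $C_1=\max(1,4C_0)$. If $|\kappa'|\le C_1\Delta$, the bound on $p_2$ gives $\chi^2\lesssim\Delta^2$, and (8) follows.

Otherwise $|p_j|\le2C_0\Delta|\kappa'|\le\kappa'^2/2$ for each $j$. The bound on $p_0$ gives $\kappa^2\ge\kappa'^2/2$. The bound on $p_1$ then gives $\kappa'^2(1-\nu)=\chi+O(\Delta)$. Inserting this into $p_2$ yields

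$$O(\Delta)=\chi(\chi-s+\nu\kappa'^2)=-\chi\nu(s'-\kappa'^2).$$

Since $|\nu|\ge M^{-2}$ and $s'-\kappa'^2\ge\beta'^2\ge M^{-2}$, we obtain $|\chi|\lesssim\Delta$, and hence (8).

Now $s/\beta-s'/\beta'=\chi/\beta$ and $\kappa^2\le\kappa'^2+C\Delta$. So (8) gives the first inequality of part b. If $|\rho|\ge1/M$, that inequality bounds $|\beta-\beta'|$, and then $|s-s'|$, by $C\Delta$. Part a completes the proof. ∎

## Appendix C: Proof of Theorem 1

Write $\mathbb P_n$ for the sample average. Besides symmetrization, we use two comparison results (Ledoux and Talagrand 1991).

- *Contraction.* Applying $L$-Lipschitz maps that vanish at zero to the coordinates of a set multiplies its absolute Rademacher average by at most $2L$.
- *Sudakov–Fernique.* If one centered Gaussian process has smaller increment variances than another, then it has a smaller expected supremum.

The next lemma is the standard peeling argument (compare van der Vaart and Wellner 1996, Theorem 3.4.1).

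**LEMMA 2.** *Let $\hat f$ minimize $\mathbb P_n\ell_f$ over $\mathcal F_n$ to within $1/n$, and let $\delta_n\ge n^{-1/2}$. Suppose that some $f_n\in\mathcal F_n$ has $\|f_n-f_0\|\lesssim\delta_n$. Writing $\Delta=f-f_0$, suppose also that*

*(i) $C^{-1}\|\Delta\|^2-C\eta\|\Delta\|\le\mathbb E(\ell_f-\ell_{f_0})\le C\|\Delta\|^2+C\eta\|\Delta\|$ on $\mathcal F_n$;*

*(ii) $\mathbb E A_\delta\lesssim\delta\delta_n$ for $\delta\ge\delta_n$, where $A_\delta=\sup_{f\in\mathcal F_n,\|\Delta\|\le\delta}|(\mathbb P_n-\mathbb E)(\ell_f-\ell_{f_0})|$.*

*Then $\|\hat f-f_0\|=O_P(\delta_n+\eta)$.*

*Proof.* It suffices to treat $L$ above a large constant. Let $\delta=2^jL(\delta_n+\eta)$ with $j\ge1$, and suppose that $\delta/2<\|\hat f-f_0\|\le\delta$. Comparing $\hat f$ with $f_n$ and using (i) gives

$$2A_\delta\ge\frac{\delta^2}{4C}-C\eta\delta-C'(\delta_n^2+\eta\delta_n)-\frac1n\ge\frac{\delta^2}{8C}.$$

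By (ii) and Markov's inequality, this event has probability $\lesssim2^{-j}/L$. Summing over $j$ proves the lemma. ∎

**Multiplier bounds.** Let $\xi_i$ be Rademacher signs, and let $f$ range over a bounded class. For each coordinate $l$, consider the three averages

$$\frac1n\sum_i\xi_i\Delta_l(X_i),\qquad\frac1n\sum_i\xi_iD_i(f_l^2-f_{0l}^2)(X_i),\qquad\frac1n\sum_i\xi_iN_{il}\Delta_l(X_i).$$

The expected supremum of the absolute value of each is at most a constant times

$$\mathbb E\sup_f\Big|\frac1n\sum_iG_i\Delta_l(X_i)\Big|. \tag{9}$$

For the first average this follows from Jensen's inequality. The second reduces to the first by contraction, since $D$ is bounded. For the third, $|N_{il}|\le|V_{il}|+M$, so contraction lets us replace $N_{il}$ by $|V_{il}|+M$. The variables $\xi_i|V_{il}|$ are independent centered Gaussians of bounded variance, independent of the $X_i$. This proves the claim.

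**Parts a and b.** For the free loss, apply Lemma 2 with $f=c_{\gamma'}$ and $f_0=c_\gamma$. We have

$$\ell_f-\ell_{f_0}=D|\Delta|^2-2(N-Df_0)^\top\Delta.$$

Proposition 1 and the Cauchy–Schwarz inequality give

$$\big\|\mathbb E[N_1-Dc_1|X]\big\|\lesssim e_r(e_r+e_h),\qquad\big\|\mathbb E[N_2-Dc_2|X]\big\|\lesssim e_r(e_r+e_q). \tag{10}$$

So (i) holds with $\eta=e_re_+$.

For the anchored loss take $f=(c_{\gamma'},\beta',s')$. The additional excess loss is

$$(\beta'-\beta)^2-2(\beta'-\beta)(S_1-\beta)+(s'-s)^2-2(s'-s)(S_2-s).$$

Here $|\mathbb ES_1-\beta|\le e_qe_h$ and $|\mathbb ES_2-s|\le e_q^2$. So (i) holds with $\eta=(e_r+e_q)e_+$. The variances of $S_1$ and $S_2$ are bounded, so these terms contribute at most $C\delta/\sqrt n$ to (ii).

In both cases, Lemma 1 and the Lipschitz property of $c$ give

$$\operatorname{dist}(\gamma',\gamma)\lesssim\|f-f_0\|\lesssim\operatorname{dist}(\gamma',\gamma). \tag{11}$$

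The upper inequality supplies $f_n$.

By symmetrization and the lower inequality, (ii) reduces to bounding (9) over $\operatorname{dist}(\gamma',\gamma)\le C\delta$. Adjoin $\gamma$ to this index set. The process vanishes there, so removing the absolute value costs a factor of two. Conditionally on the $X_i$, its increments are dominated by those of

$$\frac Cn\sum_iG_i(\tau'-\tau)(X_i)+\frac C{\sqrt n}\,\tilde G^\top(\beta'-\beta,\ \sigma'-\sigma,\ \rho'-\rho),$$

where $\tilde G$ is an independent standard normal vector. By Sudakov–Fernique and (5), the expected supremum is $\lesssim\delta\delta_n$. Lemma 2 and (11) prove parts a and b.

**Part c.** Under Assumption 3, the three quantities $\|\tau'-\tau\|$, $\sup|\tau'-\tau|$ and $|\theta'-\theta|$ are comparable. Comparison with the Gaussian process $Cn^{-1/2}\tilde G^\top(\theta'-\theta)$ gives (5) with $\delta_n=Cn^{-1/2}$. This proves the rate statements.

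For the limit distribution, $\eta\to0$ implies $e_r\to0$. In case a it also implies $e_q\to0$. The gradient and Hessian of the loss at $\vartheta$ are Lipschitz in $(\hat r(X),\hat\mu(X))$, with coefficient $C(1+|V|)$. Since $V$ is independent of $X$, they converge in $L^2$ to their versions at $(r,\bar\mu)$.

The gradient has mean $O(\eta)=o(n^{-1/2})$, by (10) and the bounds on $\mathbb ES_1$ and $\mathbb ES_2$. Chebyshev's inequality and the central limit theorem then give $\sqrt n\,\mathbb P_n\nabla\ell\Rightarrow N(0,\Omega)$.

Third derivatives of the loss are bounded by $C(1+|V|^2)$. So the sample Hessian converges in probability to $H$, uniformly on shrinking neighborhoods of $\vartheta$. With a dot denoting the derivative in $\vartheta$, the free loss has $H=2\mathbb E[I(r)\dot c^\top\dot c]$. The anchored loss adds $2\dot\beta^\top\dot\beta+2\dot s^\top\dot s$. Letting $\gamma'\to\gamma$ along lines in (11) shows that $H$ is positive definite.

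With probability tending to one, $\hat\vartheta$ is an interior minimizer. Expanding its first-order condition around $\vartheta$ gives the result. ∎

## Appendix D: Proof of Theorem 2

### D.1. Part a

For $j=1,2$, let $\hat f_j$ minimize $\mathbb P_n(Df^2-2N_jf)$ over the subset associated with the $j$th class. Lemma 2 applies with $\eta=\eta_j$, by (5), (9) and (10).

For $j=3$, let $\hat f_3$ minimize $\mathbb P_n(-2N^\top f)$ in the same way. Both $f$ and $f_0=c/|c|$ are unit vectors, so $-2f_0^\top\Delta=|\Delta|^2$. By Proposition 1, the expected excess loss is

$$\mathbb E\big[I(r)|c||\Delta|^2\big]-2\,\mathbb E\big[(r-\hat r)(\mu-\hat\mu)^\top\Delta\big].$$

Lemma 2 therefore applies with $\eta=\eta_3$.

Finally, take $\hat f_4=\mathbb P_nS_1$ and $\hat f_5=\mathbb P_nS_2$. Then $\|\hat f_j-f_j(\gamma)\|=O_P(\delta_n+\eta_j)$ for all five $j$. Let $\tilde\gamma$ minimize

$$\max_j\ \|f_j(\gamma')-\hat f_j\|/(\delta_n+\eta_j)$$

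over $\gamma'\in\Gamma$, to within 1. This criterion is $O_P(1)$ at the true parameter. The triangle inequality finishes the proof. ∎

### D.2. Part b

Write $(\tilde e_1,\tilde e_2,\tilde e_3)=(e_h,e_q,e_r)/\sqrt K$. Constants below do not depend on $\omega$, which is chosen small at the end.

**Step 1: rescaling the latent index.** Work at a fixed $x$. Put $\lambda_1=c_1'/c_1$, $\lambda_2=c_2'/c_2$ and $\lambda_3=1$. Note that

$$|\lambda_1-\lambda_2|=\frac{|c_1'c_2-c_2'c_1|}{|c_1c_2|}\lesssim|f_3(\gamma')-f_3(\gamma)|.$$

The first three conditions in (6) therefore give

$$|\lambda_i-\lambda_j|\lesssim\omega\{\tilde e_3(\tilde e_i+\tilde e_j)+n^{-1/2}\}\qquad\text{for all }i,j.$$

Choose an index $i$ that minimizes $\tilde e_i$. Then $|\lambda_i-\lambda_j|\le C\omega(\tilde e_3\tilde e_j+n^{-1/2})$ for every $j$. Let $\lambda$ be the projection of $\lambda_i$ onto $[1-C\omega\tilde e_3^2,\,1+C\omega\tilde e_3^2]$. The projection moves it by at most $C\omega n^{-1/2}$, so

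$$|\lambda-1|\lesssim\omega\tilde e_3^2,\qquad|\lambda-\lambda_j|\lesssim\omega(\tilde e_3\tilde e_j+n^{-1/2}).$$

Put $\Lambda=\operatorname{diag}(1,1,\lambda)$ and $\Xi=\Sigma_{\gamma'}-\Lambda\Sigma_\gamma\Lambda$. The entries of $\Xi$ are

$$\Xi_{11}=0,\quad\Xi_{12}=\beta'-\beta,\quad\Xi_{22}=s'-s,\quad\Xi_{j3}=c_j(\lambda_j-\lambda)\ \ (j=1,2),\quad\Xi_{33}=1-\lambda^2.$$

Together with the last two conditions in (6), this shows $|\Xi_{ij}|\lesssim\omega(\tilde e_i\tilde e_j+n^{-1/2})$ for all $i,j$.

Let $\tilde E=\operatorname{diag}(\tilde e_1,\tilde e_2,\tilde e_3)$. Truncating each entry of $\Xi$, we can write

$$\Xi=\tilde EA\tilde E+\Xi^0,\qquad A=A^\top,\qquad\|A\|_{\rm op}\le C_2\omega,\qquad|\Xi^0|\lesssim\omega n^{-1/2}.$$

Define $B_0=\tilde E(C_2\omega\,\mathrm{Id}+A)^{1/2}$ and $B_1=(C_2\omega)^{1/2}\tilde E$. The matrices

$$\Psi_0=\Lambda\Sigma_\gamma\Lambda+B_0B_0^\top,\qquad\Psi_1=\Sigma_{\gamma'}+B_1B_1^\top$$

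then satisfy $\Psi_1-\Psi_0=\Xi^0$. All these objects are measurable in $x$.

**Step 2: a bounded substitute for Gaussian noise.** Let $Q$ follow the $K$-point Gauss quadrature law for a standard normal variable $G$. This law is symmetric, is supported on $[-2\sqrt K,2\sqrt K]$, and has the same moments as $G$ up to order $2K-1$. For even $j$ we also have $0\le\mathbb EQ^j\le\mathbb EG^j\le\sqrt{j!}$. The middle inequality holds because the quadrature remainder is nonnegative for functions with a nonnegative $2K$th derivative.

The Hermite polynomials satisfy $\phi(z-y)/\phi(z)=\sum_jy^j\mathrm{He}_j(z)/j!$ and $\mathbb E|\mathrm{He}_j(G)|\le\sqrt{j!}$. Take $Q$ independent of $G$. For $0\le b\le1/2$ it follows that

$$\mathrm{TV}\big(G+bQ,\ N(0,1+b^2)\big)\le\frac12\sum_{j\ge2K,\ j\text{ even}}b^j\le b^{2K}. \tag{12}$$

**Step 3: the two priors.** Partition the feature space into $J$ cells of equal probability. For each cell, independently draw a vector $\mathbf Q\in\mathbb R^3$ whose coordinates are independent copies of $Q$. Let $\hat w=(\hat h,\hat q,\Phi^{-1}(\hat r))$. On that cell set

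$$(h,q,a)=\Lambda^{-1}(\hat w+B_0\mathbf Q)\quad\text{under }\gamma,\qquad(h,q,a)=\hat w+B_1\mathbf Q\quad\text{under }\gamma'.$$

The $i$th coordinates of $B_0\mathbf Q$ and $B_1\mathbf Q$ are at most $C\sqrt{\omega K}\,\tilde e_i$ in absolute value. Also, $\Phi^{-1}(\hat r)$ is bounded, $|\lambda-1|\lesssim\omega e_r^2$, and $\Phi$ is Lipschitz. So the errors of $\hat h,\hat q,\hat r$ are uniformly at most $C\sqrt\omega$ times $e_h,e_q,e_r$, respectively. For small $\omega$, every realization satisfies Assumption 2, even in the supremum norm.

**Step 4: comparing the mixtures.** The $X_i$ have the same law under both mixtures. They fall in distinct cells with probability at least $1-n^2/J$. Condition on such values. The observations are then independent under both mixtures.

Multiplying the latent vector in (2) by $\Lambda$ does not change $(Z,T,Y)$, because $\lambda>0$. So each observation is one and the same function of

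$$\hat w+N(0,\Lambda\Sigma_\gamma\Lambda)+B_0\mathbf Q\qquad\text{or of}\qquad\hat w+N(0,\Sigma_{\gamma'})+B_1\mathbf Q .$$

Replace the three coordinates of $\mathbf Q$ by standard normal variables, one at a time. Convolution does not increase total variation. After whitening and rotating the Gaussian term, each replacement is therefore bounded by (12) with $b\le C\sqrt\omega\,e_{\max}$. For small $\omega$, the total cost over both hypotheses and all observations is at most

$$6n(C\sqrt\omega\,e_{\max})^{2K}\le6(2C\sqrt\omega)^{2K}\lesssim\omega.$$

The resulting laws are $N(\hat w,\Psi_0)$ and $N(\hat w,\Psi_1)$. By (7) and Pinsker's inequality, their products over the sample are within $C\omega$ in total variation.

The two mixtures are thus within $n^2/J+C\omega$ of each other. This is at most $1/4$ for small $\omega$ and large $J$. The two average error probabilities of any test then sum to at least $3/4$. ∎

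## Appendix E: Proof of Theorem 3

### E.1. Complexity of the classes

We check that the three classes in Theorem 2a have complexity $C\delta_n$.

*Constants and trees.* The functions lie in a linear space of fixed dimension. The Cauchy–Schwarz inequality in an orthonormal basis bounds the left side of (5) by $C\delta/\sqrt n$.

*Hölder classes.* The set $\Gamma$ has a supremum-norm $\delta_n$-net of logarithmic size $\lesssim\delta_n^{-d/\alpha}=n\delta_n^2$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Use its image under the Lipschitz map $f_j$. The variables $G_i(f'-f)(X_i)$ have $l$th absolute moments at most $l!\,C^{l}\delta^2$ for $l\ge2$. Bernstein's inequality and a union bound then bound the left side of (5) by $C(\delta\delta_n+\delta_n^2)$.

These two arguments apply equally to the class of functions $\tau$ itself.

*Linear classes.* Each coordinate $f$ of $f_1,f_2,f_3$ has the form $-\sqrt{A_\gamma/B_\gamma}$. Here $A_\gamma$ and $B_\gamma$ are quadratic polynomials in $x$ that lie between positive constants on the cube, and their coefficients are Lipschitz in $\gamma$. Fix $\gamma$. Then

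$$f'-f=P\,w_{\gamma'},\qquad P=A_{\gamma'}B_\gamma-A_\gamma B_{\gamma'},\qquad w_{\gamma'}=\{B_\gamma B_{\gamma'}(f+f')\}^{-1}.$$

The polynomial $P$ has degree at most four. So $\|f'-f\|\le\delta$ forces its coefficient vector to have norm $\lesssim\delta$. On this set, $Pw_{\gamma'}$ is Lipschitz in the supremum norm as a function of $(P,\delta\gamma')$. That vector has fixed dimension and norm $\lesssim\delta$. Sudakov–Fernique gives the bound $C\delta/\sqrt n$.

### E.2. Upper bounds

Put $b_j=\delta_n+\eta_j$, and let $\Delta$ denote the difference between a quantity at $\tilde\gamma$ and at $\gamma$. By Theorem 2a, with probability at least $3/4$ we have $\|\Delta f_j\|\lesssim b_j$ for all $j$. Since $c_2/c_1$ is a Lipschitz function of $f_3$, also $\|\Delta(c_2/c_1)\|\lesssim b_3$.

*Rows 1 and 3* follow from Lemma 1a and Lemma 1b, respectively.

*Row 2.* Lemma 1b gives $|\Delta(s/\beta)|\lesssim b_1+b_2$. Hence $|\Delta\beta|+|\Delta s|\lesssim b_1+b_2+\min(b_4,b_5)$. Now apply Lemma 1a.

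*Row 4.* We have $\rho/\tau=(\beta c_2/c_1-s)/\sqrt{s-\beta^2}$, and this function is bounded away from zero. Thus $\|\Delta(\tau/\rho)\|\lesssim b_3+b_4+b_5$. If $e_q\le e_r$, then $\eta_4+\eta_5\le\eta_3$, which proves the bound. If $e_q>e_r$, then $e_re_+\le2\eta_3$, and Lemma 1b proves it.

For the linear class we need one more lemma. Define $R(y,z_1,z_2)=y^{-2}+2z_1y^{-1}+z_2$.

**LEMMA 3.** *Let $y$ range over the affine functions with $-C\le y\le-1/C$ on the cube and with slope of norm at least $1/C$. Let $|z_1|,|z_2|\le C$. Then the coefficients of $y$, together with $z_1$ and $z_2$, are Lipschitz functions of $R(y,z_1,z_2)\in L^2(P_X)$.*

*Proof.* The map $R$ is continuously differentiable on a neighborhood of this compact parameter set.

It is injective. Indeed, equality of two such functions on the cube is an identity of rational functions. Their poles $\{y=0\}$ and $\{y'=0\}$ must coincide, so $y'=\lambda y$ with $\lambda>0$. Linear independence of $1,y^{-1},y^{-2}$ then gives $\lambda=1$ and $z=z'$.

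Its derivative is also injective. Suppose that

$$-2\dot y\,y^{-3}-2z_1\dot y\,y^{-2}+2\dot z_1y^{-1}+\dot z_2=0$$

for an affine $\dot y$. Multiplying by $y^3$ gives a polynomial identity, which shows that $\dot y$ vanishes on $\{y=0\}$. So $\dot y=\lambda y$. The same linear independence gives $\lambda=\dot z_1=\dot z_2=0$.

If the inverse were not Lipschitz, there would be pairs of parameters whose image distance, divided by their distance, tends to zero. Pass to a convergent subsequence. Distinct limits contradict injectivity of the map, and equal limits contradict injectivity of its derivative. ∎

The definition of $c$ gives

$$\frac1{c_1^2}=R\Big(\beta\tau,\frac\kappa\beta,\frac s{\beta^2}\Big),\qquad\frac1{c_2^2}=R\Big((s\tau+\kappa)\sqrt{\tfrac{s}{s-\kappa^2}},\,0,\,\frac1s\Big),\qquad\frac{c_2^2}{c_1^2}=R\Big(-\frac{\beta\tau}\kappa,-\frac s\beta,\frac{s^2}{\beta^2}\Big).$$

*Row 7.* In each of the three formulas, the slope of the first argument is a positive multiple of $\theta_1$. Lemma 3 bounds the error of the direction by $C\min(b_1,b_2,b_3)$. Moreover, $\min(\eta_1,\eta_2,\eta_3)$ lies between $B$ and $2B$.

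*Row 6.* By the first formula, $(y,z_1,z_2)=(\beta\tau,\kappa/\beta,s/\beta^2)$ has error $\lesssim b_1$. So does $\rho=z_1/\sqrt{z_2-1}$.

*Row 5.* With the same $(y,z_1,z_2)$, we have $c_2=\beta(z_2y+z_1)/\sqrt{1+2z_1y+z_2y^2}$. Hence $|\Delta\beta|\lesssim\min(b_1+b_2,b_4)$. So $\tau=y/\beta$ has error $\lesssim b_1+\min(b_2,b_4)\lesssim\delta_n+B$.

### E.3. Lower bounds

Take a base point with $\beta=\sigma=1$ and $\rho=-1/2$. For the constant class let $\tau=-1$. For a tree class let $\tau$ take distinct values in $[-2,-1]$ on the cells. For the Hölder and linear classes let $\tau(x)=-1-x_1$. When $M$ is large, the base point satisfies all the inequality constraints strictly.

We use paths $\gamma_t$ on which $\tau_t(x)$ is a smooth function of $(t,\tau(x))$. For small $t$, such paths stay in the constant, tree and Hölder classes. They stay in the linear class if that function is affine in $\tau(x)$.

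Along a path each $f_j$ changes by $O(t)$, uniformly in $x$. Let $\eta_*$ be at most the smallest $\eta_j$ among the $f_j$ that change. Then (6) holds for $t=\omega'(n^{-1/2}+\eta_*/K)$, with a small constant $\omega'$. If the target has a nonzero derivative at $t=0$, Theorem 2b gives

$$\mathcal R_n\gtrsim n^{-1/2}+\eta_*/K.$$

We describe the paths in the coordinates $(\tau,\beta,s,\kappa)$. Note that $1+\kappa\tau>0$ and $s\tau+\kappa<0$.

**Paths 1–3 keep $\beta$ and $s$ fixed, and each changes $\rho$ to first order.**

1. Let $(\tau_t,\kappa_t)=(1+t)(\tau,\kappa)$. Then $f_3$ is fixed, so we may take $\eta_*=e_r^2$. Here $\dot\tau=\tau$.

2. Let $\kappa_t=\kappa+t$, and keep $(s\tau_t+\kappa_t)/\sqrt{s-\kappa_t^2}$ fixed. This path is affine in $\tau$ and fixes $f_2$, so $\eta_*=e_re_h$. Here
$$\dot\tau=-\frac{1+\kappa\tau}{s-\kappa^2}\ne0,\qquad\frac d{dt}\log\frac{\tau_t}{\rho_t}\Big|_{t=0}=-\frac{s\tau+\kappa}{\kappa\tau(s-\kappa^2)}\ne0.$$

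3. Let $\kappa_t=\kappa+t$ and $1/\tau_t=-\kappa_t-(\kappa_t^2+\tau^{-2}+2\kappa/\tau)^{1/2}$. This fixes $\tau_t^{-2}+2\kappa_t/\tau_t$, and hence $f_1$, so $\eta_*=e_re_q$. Here
$$\dot\tau=\frac{\tau^2}{1+\kappa\tau}\ne0,\qquad\frac d{dt}\log\frac{\tau_t}{\rho_t}\Big|_{t=0}=-\frac1{\kappa(1+\kappa\tau)}\ne0.$$

**Path 4 rescales the price.**

4. Let $(\tau_t,\beta_t,s_t,\kappa_t)=(\tau/(1+t),\,(1+t)\beta,\,(1+t)^2s,\,(1+t)\kappa)$. Then $f_1$ is fixed, so $\eta_*=e_q\min(e_r,e_q,e_h)$. Here $\dot\tau=-\tau$.

**Paths 5–7 keep $c$ fixed, and with it $f_1,f_2,f_3$.** Given $(\beta_t,s_t)$, define $k_t,\tau_t,\kappa_t$ by (3). Substitution shows that $k_t^2=1+2\kappa_t\tau_t+s_t\tau_t^2$. So this is a valid parameter with the same $c$, provided that $\kappa_t$ does not depend on $x$. Moreover,

$$\tau_t^{-2}=\beta_t^2/c_1^2-2\beta_tc_2/c_1+s_t.$$

5. For constant $\tau$, let $(\beta_t,s_t)=(\beta,s+t)$. Then $\eta_*=e_q^2$, and $\tau_t^{-2}$ has derivative $1$.

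6. For constant $\tau$, let $(\beta_t,s_t)=(\beta+t,s)$. Then $\eta_*=e_qe_h$, and $\tau_t^{-2}$ has derivative $2(1+\kappa\tau)/(\beta\tau^2)\ne0$.

7. For flexible $\tau$, change the base point to $\rho=0$ and let $(\beta_t,s_t)=(1+t)(\beta,s)$. Then $\kappa_t=0$ at every $x$. Here $\eta_*=e_q\min(e_q,e_h)$, and $\tau_t^{-2}$ has derivative $2\tau^{-2}+s\ne0$.

A sum of boundedly many nonnegative terms is comparable to the largest of them. The rows therefore follow from these paths:

| Row | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Paths | 1, 2, 3, 5, 6 | 1, 2, 3, 7 | 1, 2, 3 | 2, 3 | 1, 2, 4 | 1, 2 |

In row 5 we also use $e_q\min(e_r,e_h)\le e_q\min(e_r,e_q,e_h)+e_r^2$.

For row 7, rotate $\theta_1$ through the angle $t$ and keep the other parameters fixed. This path stays in the linear class, fixes $f_4$ and $f_5$, and changes the other $f_j$ by $O(t)$. The same argument applies with $\eta_*=\min(\eta_1,\eta_2,\eta_3)$.

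It remains to obtain the term $\delta_n$ for Hölder classes. We may assume that $n$ is large. Set the first-stage functions equal to their fits, and keep $(\beta,\sigma,\rho)$ at the base point. Divide the cube into $J^d$ equal subcubes, with $J\asymp n^{1/(2\alpha+d)}$. Add to the base $\tau$ a rescaled smooth bump of height $\omega'J^{-\alpha}$ on any chosen set of subcubes. For small $\omega'$, all the resulting functions belong to the class.

The Varshamov–Gilbert lemma provides at least $2^{J^d/8}$ of these functions at mutual distances $\gtrsim\omega'J^{-\alpha}$. By Appendix A, their pairwise divergences are at most $Cn\omega'^2J^{-2\alpha}\lesssim\omega'^2J^d$. For small $\omega'$, Fano's inequality gives $\mathcal R_n\gtrsim J^{-\alpha}\asymp\delta_n$ (see Tsybakov 2009, Chapter 2, for both tools). Since $\rho$ is fixed, the same bound holds for $\tau/\rho$. ∎
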